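\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypoP}{P\kern-0.1mm}
\newtheorem{hypoH}{H\kern-0.1mm}
\numberwithin{equation}{section}
\setlist[enumerate]{leftmargin=*,label=\arabic*.}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\B}{\mathscr B}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Conditioned reversible Markov walks]{Reversible Markov walks of finite variance conditioned to stay positive}
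\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This article proves the first-order limit theorems for a Markov walk conditioned to stay positive under the sole assumptions of the central limit theorem of Kipnis and Varadhan \cite{KV}. Let $(X_n)$ be a Markov chain which is reversible and ergodic for a probability $\nu$. Let $S_n=f(X_1)+\dots+f(X_n)$ with $f\in L^2(\nu)$, and suppose that the asymptotic variance $\sigma^2$ is finite and non-zero. Denote by $\tau_y$ the first time $n\geq1$ at which $y+S_n\leq0$. We construct a non-zero harmonic function $V$ such that
\begin{equation}\label{main}
\lim_{n\to\infty}\sqrt n\,\PP_x(\tau_y>n)=\frac{2V(x,y)}{\sqrt{2\pi}\,\sigma}
\end{equation}
for $\nu$-almost every $x$ and every $y$ outside the countable set of jumps of $V(x,\cdot)$. If moreover $V(x,y)>0$, the conditioned walk converges to the Brownian meander (Theorem \ref{thm}). No spectral gap, no rate of mixing and no moment beyond the second are required. Without reversibility the statement is false, even for bounded $f$ (Proposition \ref{counter}).

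Grama, Lauvergnat and Le Page \cite{GLL18}, following the method of Denisov and Wachtel \cite{DW}, obtained \eqref{main} when $f$ has a moment of order larger than $2$ and the transition operator has a spectral gap on a Banach space containing a majorant of $f$. Their note \cite{GLL24}, which is our starting point, tests the generality of these hypotheses on the products of random matrices of \cite{GLP}, and a new space has to be built there for that one model. For many chains a gap is not available. For instance, products of independent rotations of the circle by $\pm2\pi\alpha$, with fair signs and $\alpha$ irrational, have eigenvalues accumulating at $1$. Our theorem applies to them whenever $f\neq0$ is centred and $\sum_{k\neq0}|\hat f(k)|^2/\sin^2(\pi k\alpha)<\infty$. We use one space of integrable functions, defined in the same way for all chains, and we replace the spectral gap by the existence of a fixed vector. The result does not contain those of \cite{GLL18,GLL24}, which hold for every $x$, give error terms and do not need reversibility. The other closest works that we know give persistence estimates for stationary increments \cite{AGP}, and convergence to the meander in a time-dependent random environment \cite{HL} or among uniformly elliptic conductances \cite{GGPV}.

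The main difficulty is that the Poisson equation need not have a solution, and that the errors made by approximate solutions on successive scales are only square summable. We pair them with a second square summable sequence, which measures the oscillation of a bounded harmonic function. This idea comes from the theory of elliptic measure \cite{FKP,HKMP}. Since no ellipticity is assumed here, we construct nonlinear correctors in which each scale is weighted by the variance created by the previous ones. Their greedy form is borrowed from the hierarchical decompositions of \cite{TNV}.

\subsection{Notation}

Let $\bP$ be a Markov kernel on a standard Borel space $\X$, let $\nu$ be an ergodic invariant probability, and let $f\in L^2(\nu)$ be real. We write $\PP_x,\E_x$ for the chain started at $x$, and $\PP,\E$ for the stationary chain $(X_n)_{n\in\mathbb Z}$. The walk is defined by $S_0=0$ and $S_n-S_{n-1}=f(X_n)$ for $n\in\mathbb Z$. For $y\in\R$ and $n\geq0$, put
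\[
\tau_y=\inf\{k\geq1:y+S_k\leq0\},\qquad p_n(x,y)=\PP_x(\tau_y>n),\qquad S_n^*=\max_{0\leq k\leq n}|S_k|.
\]
Let $S^{(n)}\in C[0,1]$ be the linear interpolation of $k/n\mapsto S_k/\sqrt n$. We denote by $B$ the standard Brownian motion and by $B^+$ the Brownian meander on $[0,1]$. The hypotheses are the following.

\begin{hypoP}[Reversibility]
Under $\PP$, the pairs $(X_0,X_1)$ and $(X_1,X_0)$ have the same law.
\end{hypoP}

\begin{hypoP}[Finite variance]
The limit $\sigma^2=\lim_n n^{-1}\E(S_n^2)$ belongs to $(0,\infty)$.
\end{hypoP}

The norm of $L^2(\PP)$ is written $\norm{\cdot}_2$, and $C$ is a constant which may change from line to line. When countably many relations hold $\nu$-almost everywhere, we tacitly restrict the chain to an absorbing set of full measure on which they all hold.

\subsection{The Banach space}

Reversibility plays no role in this subsection. We only assume that
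\begin{equation}\label{osc}
\inf_{n\geq0}S_n=\inf_{n\geq0}S_{-n}=-\infty\qquad\PP\text{-a.s.}
\end{equation}
This holds if $S_n/\sqrt n$ has a non-degenerate centred Gaussian limit, because both events are then shift-invariant with probability at least $1/2$. In particular it follows from property H1 below, whose proof does not use \eqref{osc}.

Let $\lambda$ be the product of $\nu$ and Lebesgue measure. For a function $F$ on $\X\times\R$ and $z\geq0$, put $F_-=F\one_{\{y\leq0\}}$, $F_+=F\one_{\{y>0\}}$, and
\[
QF(x,y)=\E_x\big(F(X_1,y+S_1);\tau_y>1\big),\qquad G=\sum_{t\geq0}Q^t,\qquad L_zF(x,y)=F(x,y-z).
\]
These operators respect $\lambda$-null sets, and $p_n=Q^n1$. For a function $g$ on $\X$ we write $[g]_R(x,y)=g(x)\one_{(0,R]}(y)$. We set
\[
\norm{F}_\B=\int_{\{y\leq0\}}|F|\dd\lambda,\qquad \B=\{F: F=F_-,\ \norm F_\B<\infty\}.
\]
Finally, let $\check\tau_y=\min\{t\geq0:y+S_{-t}\leq0\}$. The first point below is a form of the stationarity argument used in \cite{AGP}.

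\begin{lemma}\label{basic}
Let $F,\phi\geq0$ and $z\geq0$.
\begin{enumerate}
\item For every $t\geq0$,
\begin{equation}\label{dual}
\int_{\{y\leq0\}}\phi\,Q^tF\dd\lambda=\int_\R\E\big(\phi(X_{-t},y+S_{-t})F(X_0,y);\check\tau_y=t\big)\dd y .
\end{equation}
In particular $\norm{GF}_\B=\lambda(F)$.
\item For every $n\geq0$,
\begin{equation}\label{last}
Q^nL_zF=L_z(Q^nF)_++\sum_{t=0}^nQ^tL_z(Q^{n-t}F)_-.
\end{equation}
In particular $GL_zF=L_z(GF)_++GL_z(GF)_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Point 1.} On the left-hand side take $y+S_t$ as the variable of integration, and shift time by $-t$. Then sum over $t$ with $\phi=1$, noting that $\check\tau_y<\infty$ by \eqref{osc}.

\textit{Point 2.} Either $y+S_t>z$ for all $0\leq t\leq n$, or there is a last $t\leq n$ with $y+S_t\leq z$. The Markov property at time $t$ gives \eqref{last}. Then sum over $n$.
\end{proof}

By point 1, a set $N$ is $\lambda$-null as soon as $\norm{Q^t\one_N}_\B=0$ for all $t\geq0$. Since $Q^tGF\leq GF$, it follows that $GF<\infty$ almost everywhere if $\lambda(F)<\infty$. Moreover
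\[
K_zv=(GL_zv)_-
\]
defines a positive operator on $\B$ which preserves the integral, and point 2 gives
\begin{equation}\label{inter}
K_z(GF)_-=(GL_zF)_-.
\end{equation}
The three following properties take the place of the spectral hypotheses of \cite{GLL18}.

\begin{hypoH}[Invariance principle]
There is $\sigma>0$ such that, for $\nu$-almost every $x$, the path $S^{(n)}$ converges in law to $\sigma B$ under $\PP_x$.
\end{hypoH}

\begin{hypoH}[Domination]
There is a non-negative $g\in L^1(\nu)$ such that, for $\nu$-almost every $x$, every bounded stopping time $T$ and every $z>0$,
\[
z^2\,\PP_x(S_T^*>z)\leq\E_x\sum_{0\leq t<T}g(X_t).
\]
\end{hypoH}

\begin{hypoH}[Fixed vector]
There is $v\in\B$ with $v\geq0$, $\norm v_\B=1$ and $K_zv=v$ for all $z\geq0$.
\end{hypoH}

We call $V:\X\times\R\to[0,\infty)$ \emph{admissible} if it is non-decreasing in $y$, if $QV=V$ almost everywhere, and if $0<\norm V_\B<\infty$. We always take the version which is left-continuous in $y$.

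\begin{proposition}[Harmonic function]\label{ergodic}
Assume \eqref{osc} and H3. Then:
\begin{enumerate}
\item There is an admissible function $V$, unique up to a constant factor and a null set.
\item For every non-negative $g\in L^1(\nu)$, we have $R^{-1}G[g]_R\to\nu(g)V/\norm V_\B$ almost everywhere on $\X\times\R$ as $R\to\infty$.
\item For almost every $(x,y)$ such that $V(x,y)=0$, we have $\E_x\tau_y<\infty$.
\end{enumerate}
Conversely, under \eqref{osc}, if $V$ is admissible then H3 holds with $v=V_-/\norm V_\B$.
\end{proposition}

\begin{proof}
We start with the converse. By \eqref{last}, $V=Q^nV\geq Q^nL_zV\geq\sum_{t\leq n}Q^tL_zV_-$, so
\begin{equation}\label{super}
V\geq GL_zV_-.
\end{equation}
Thus $V_-\geq K_zV_-$, and equality holds because the two integrals agree.

\textit{Point 1.} Put $V_z=GL_zv$. Lemma \ref{basic} with $F=L_sv$ gives $V_{z+s}=L_z(V_s)_++V_z$. Hence $V_z$ increases with $z$, and $V_{z+s}=V_z$ on $\{y\leq z\}$. The limit $V$ is therefore finite almost everywhere and satisfies $V_-=v$. Since $V=L_zV_++V_z\geq L_zV$, it has a non-decreasing version. Finally $V_z=L_zv+QV_z$, and $L_zv\to0$ almost everywhere along the integers because $v$ is integrable. So $QV=V$.

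For uniqueness we show that any $v$ as in H3 satisfies
\begin{equation}\label{mean}
\norm{R^{-1}G[g]_R-\nu(g)v}_\B\longrightarrow0,\qquad g\in L^1(\nu).
\end{equation}
Note that $\norm{R^{-1}G[g]_R}_\B\leq\nu(|g|)$. For bounded $a$, the function $G([a]_R-Q[a]_R)=[a]_R$ vanishes on $\{y\leq0\}$, and $\lambda(|Q[a]_R-[\bP a]_R|)\leq2\norm a_\infty\nu(|f|)$. This proves \eqref{mean} for $g=a-\bP a$. By ergodicity such functions are dense among the centred functions of $L^1(\nu)$. It remains to treat one function of mean $1$, and we take $g(x)=\int v(x,y)\dd y$. Since $v=R^{-1}\int_0^RK_zv\dd z$,
\[
\norm{R^{-1}G[g]_R-v}_\B\leq\frac1R\,\lambda\Big(\Big|[g]_R-\int_0^RL_zv\dd z\Big|\Big)\leq2\int v\min(1,|y|/R)\dd\lambda\longrightarrow0 .
\]
So $v$ is unique. If $V'$ is admissible with $\norm{V'}_\B=1$, then $V'_-=v$, and $V'\geq V$ by \eqref{super}. The difference is harmonic and vanishes on $\{y\leq0\}$, so $\lambda(V'-V)=\norm{G(V'-V)}_\B=0$.

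\textit{Points 2 and 3.} We use the following facts about a positive contraction $K$ of an $L^1$ space \cite[Chapter 3]{Kr}. For integrable $w,v\geq0$, the ratio $\sum_{k<n}K^kw/\sum_{k<n}K^kv$ converges almost everywhere on $\{v>0\}$ (Chacon--Ornstein). There is a set $\mathcal C$, the conservative part, outside which $\sum_kK^kw<\infty$ almost everywhere for each such $w$ (Hopf). The subsets $A$ of $\mathcal C$ such that $KL^1(A)\subset L^1(A)$ form a $\sigma$-algebra on $\mathcal C$.

Take $K=K_1$ and $w=(G[g]_1)_-$. By \eqref{inter}, $(G[g]_n)_-=\sum_{k<n}K^kw$. As $Kv=v$, the Chacon--Ornstein theorem, \eqref{mean} and monotonicity in $R$ give point 2 on $\{v>0\}$. This set belongs to the above $\sigma$-algebra, hence so does $A=\mathcal C\cap\{v=0\}$. Therefore $\int_AK^kw\dd\lambda$ is non-decreasing in $k$. Its Ces\`aro means tend to $0$ by \eqref{mean}, so $K^kw=0$ on $A$ for all $k$. Thus $\sum_kK^kw<\infty$ almost everywhere on $\{v=0\}$. Since $\E_x\tau_y=G1(x,y)$, both points are proved on $\{y\leq0\}$.

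Now fix $m\geq1$ and consider the ergodic chain $(X_n,\dots,X_{n+m})$, with $f$ and $g$ evaluated at the first coordinate. It has the same walk, and $V(X_m,y+S_m)\one_{\{\tau_y>m\}}$ is admissible for it, with the same norm as $V$. Its function $G[g]_R$ differs from $G[g]_R(X_m,y+S_m)\one_{\{\tau_y>m\}}$ by at most $\sum_{t<m}g(X_t)$. Apply to this chain what we have just proved. It follows that the set $N$ where point 2 or point 3 fails for the original chain satisfies $\norm{Q^m\one_N}_\B=0$. As $m$ is arbitrary, $\lambda(N)=0$.
\end{proof}

\subsection{The correctors}

In this subsection and the next two we assume P1--P2. For functions $a,a'$ on $\X$, put
\begin{gather*}
\nabla a=a(X_1)-a(X_0),\qquad \bar a=\tfrac12\big(a(X_0)+a(X_1)\big),\\
\cE(a,a')=\nu\big(a'(a-\bP a)\big)=\tfrac12\E(\nabla a\nabla a'),\qquad\cE(a)=\cE(a,a).
\end{gather*}
Note that $\nabla(aa')=\bar a\nabla a'+\overline{a'}\nabla a$. For $k\in L^2(\nu)$, let $\norm k_{-1}$ be the least constant such that $|\nu(ka)|\leq\norm k_{-1}\cE(a)^{1/2}$ for all bounded $a$. We work with the symmetrised increment and its drift,
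\[
\zeta=\bar f,\qquad b(x)=\E_x\zeta=\tfrac12(f+\bP f)(x).
\]
If $\varrho$ is the spectral measure of $f$ for $\bP$, then $\sigma^2=\int\frac{1+s}{1-s}\varrho(\mathrm ds)$, see \cite{KV}. By the spectral theorem, $\E\zeta^2=\int\frac{1+s}2\varrho(\mathrm ds)$ and $\norm b_{-1}^2=\int\frac{(1+s)^2}{4(1-s)}\varrho(\mathrm ds)$. So $\sigma^2=\E\zeta^2+2\norm b_{-1}^2$. By the Riesz theorem there is $\Xi$ in the $L^2(\PP)$-closure of $\{\nabla a:a\text{ bounded}\}$ such that
\[
\nu(ba)=\tfrac12\E(\Xi\,\nabla a)\quad\text{for bounded }a,\qquad \sigma^2=\E(\zeta^2+\Xi^2).
\]

\begin{lemma}[Obstacle problem]\label{obstacle}
Let $k\in L^2(\nu)$ and $R>0$.
\begin{enumerate}
\item For every bounded $m\geq0$ there are $u,\mu\in L^2(\nu)$ such that
\[
k=u-\bP u+mu+\mu,\qquad |u|\leq R,\qquad\nu(\mu u)=R\,\nu(|\mu|).
\]
\item If $\norm k_{-1}<\infty$, there is $q\geq0$ with $\nu(q)\leq2\norm k_{-1}^2$ such that, for almost every $x$ and every bounded stopping time $T$,
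\[
R^2\,\PP_x\Big(\max_{n\leq T}\Big|\sum_{t<n}k(X_t)\Big|>4R\Big)\leq\E_x\sum_{t<T}q(X_t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Point 1.} Let $u$ minimise the continuous convex function $\frac12\cE(u)+\frac12\nu(mu^2)-\nu(ku)$ on the weakly compact convex set $\{|u|\leq R\}$, and define $\mu$ by the equation. Minimality gives $\nu(\mu a)\leq\nu(\mu u)$ whenever $|a|\leq R$, which is the last assertion.

\textit{Point 2.} Take $m=0$. Then $\cE(u)+R\nu(|\mu|)=\nu(ku)\leq\norm k_{-1}\cE(u)^{1/2}$, so the left-hand side is at most $\norm k_{-1}^2$. We have
\[
\sum_{t<n}k(X_t)=u(X_0)-u(X_n)+\sum_{t<n}\big(u(X_{t+1})-\bP u(X_t)\big)+\sum_{t<n}\mu(X_t).
\]
The inequalities of Doob and Markov give the result with $q(x)=\E_x(\nabla u)^2+R|\mu(x)|$.
\end{proof}

For $j\geq0$, put $R_j=2^j$ and $\zeta_j=\zeta\one_{\{|\zeta|\leq R_j\}}$. Start with $U_{-1}=0$ and $r_{-1}=b$. Given $U_{j-1}$ and $r_{j-1}$, set
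\[
m_j(x)=\E_x\big(\zeta_j^2+(\nabla U_{j-1})^2\big),\qquad\norm a_{(j)}=\nu(m_ja^2)^{1/2}.
\]
Let $u_j,\mu_j$ be given by point 1 of Lemma \ref{obstacle} with $k=r_{j-1}$, $R=R_j$ and $m=R_j^{-2}m_j$, and define
\begin{equation}\label{res}
U_j=U_{j-1}+u_j,\qquad r_j=b-(U_j-\bP U_j)=R_j^{-2}m_ju_j+\mu_j.
\end{equation}
The size of the $j$-th scale is measured by
\[
\alpha_j^2=\norm{\nabla u_j}_2^2+R_j^{-2}\norm{u_j}_{(j)}^2+R_j\nu(|\mu_j|)+\E\min\big(R_j|\zeta|,|\zeta|^3/R_j\big),
\]
and by $\ee_j=\sum_{i\geq0}2^{-|i-j|}\alpha_i$. Thus $\alpha_j\leq\ee_j$ and $\ee_{j\pm1}\leq2\ee_j$. The last term of $\alpha_j^2$ will absorb the errors due to truncation. For instance,
\begin{equation}\label{trunc}
R_j\E|\zeta-\zeta_j|+R_j^2\PP(|\zeta|>R_j)+R_j^{-2}\E\zeta_j^4+\norm{\zeta_{j+1}-\zeta_j}_2^2\leq C\alpha_j^2.
\end{equation}

\begin{proposition}[Correctors]\label{corr}
Let $j\geq1$ and $w\in\{u_j,U_j\}$, so that $|w|\leq2R_j$.
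\begin{enumerate}
\item We have $\sum_i\ee_i^2<\infty$ and $\norm{r_j}_{-1}\leq\norm b_{-1}$.
\item For bounded $a$ and $i\geq0$, we have $R_i\,\nu(|r_ia|)\leq\ee_i\norm a_{(i)}+\ee_i^2\norm a_\infty$.
\item We have $\nu(|r_{j-1}w|)+\nu(|r_jw|)\leq C\ee_j^2$ and
\[
\norm{w(X_0)\zeta_j}_2+\norm{w(X_0)\nabla U_j}_2\leq CR_j\ee_j.
\]
The same bound holds with $w(X_1)$ or $\bar w$ in place of $w(X_0)$.
\item As $j\to\infty$, $\nabla U_j\to\Xi$ in $L^2(\PP)$.
\item The function $\Gamma_j(x)=\E_x(\zeta+\nabla U_j)^2$ can be written $\Gamma_j=\ell_j+k_j$, where $k_j$ is bounded, $\norm{k_j}_{-1}\leq CR_j\ee_j$, $\sup_j|\ell_j|\in L^1(\nu)$, and $\ell_j$ converges almost everywhere to a function $\ell$ with $\nu(\ell)=\sigma^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Point 1.} We have $\norm{r_i}_{-1}^2=\frac12\norm{\Xi-\nabla U_i}_2^2$. Expanding the square and using \eqref{res},
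\[
\norm{r_{i-1}}_{-1}^2-\norm{r_i}_{-1}^2=\cE(u_i)+2\nu(r_iu_i)=\cE(u_i)+2R_i^{-2}\norm{u_i}_{(i)}^2+2R_i\nu(|\mu_i|).
\]
Also $\sum_i\min(R_i|\zeta|,|\zeta|^3/R_i)\leq4\zeta^2$. So $(\alpha_i)$ is square summable, and so is its convolution $(\ee_i)$.

\textit{Point 2.} This is \eqref{res} and the Cauchy--Schwarz inequality.

\textit{Point 3.} The quantity $\norm a_{(i)}$ is the $L^2$ norm of the vector $a(X_0)(\zeta_i,\nabla U_{i-1})$. Hence
\[
\big|\norm a_{(i+1)}-\norm a_{(i)}\big|\leq C\alpha_i\norm a_\infty .
\]
It follows that $\norm{U_j}_{(j)}\leq\norm{U_{j-1}}_{(j-1)}+CR_j\alpha_{j-1}+R_j\alpha_j$, and so $\norm{U_j}_{(j)}\leq C\sum_{i\leq j}R_i\alpha_i\leq CR_j\ee_j$. Therefore $\norm w_{(i)}\leq CR_j\ee_j$ for $|i-j|\leq1$. This gives the second bound, and the first one by point 2. The last assertion follows from P1.

\textit{Point 4.} The sequence $\nabla U_j$ is bounded in $L^2$, so point 2 with $a=1$ shows that $\nu(|r_j|)\to0$. Hence $\Xi-\nabla U_j\to0$ weakly. By point 3,
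\[
\norm{\Xi-\nabla U_j}_2^2=\E\big((\Xi-\nabla U_j)\Xi\big)-2\nu(r_jU_j)\longrightarrow0.
\]

\textit{Point 5.} Put $w_i=U_i+U_{i-1}=2U_i-u_i$, so that $(\nabla U_j)^2=\sum_{i\leq j}\nabla u_i\nabla w_i$. For bounded $a$, P1 and the product rule give
\begin{align*}
\E\big(a(X_0)\nabla u_i\nabla w_i\big)&=\E(\bar a\nabla u_i\nabla w_i)=2\nu\big(aw_i(r_{i-1}-r_i)\big)-\E(\bar w_i\nabla u_i\nabla a),\\
2\E\big(a(X_0)\zeta_j\nabla U_j\big)&=-\E(\zeta_j\nabla U_j\nabla a).
\end{align*}
We therefore define
\[
\ell_j(x)=\E_x\zeta^2+2\sum_{i\leq j}w_i(x)(r_{i-1}-r_i)(x)+2\E_x\big((\zeta-\zeta_j)\nabla U_j\big).
\]
Then $k_j=\Gamma_j-\ell_j$ is bounded, and $\nu(k_ja)=-\E(Z\nabla a)$ with $Z=\zeta_j\nabla U_j+\sum_{i\leq j}\bar w_i\nabla u_i$. By point 3, $\norm Z_2\leq CR_j\ee_j+C\sum_{i\leq j}R_i\alpha_i\leq CR_j\ee_j$. In the definition of $\ell_j$, the term of index $i\geq1$ has $L^1$ norm at most $C\ee_i^2$, and the last term has $L^1$ norm at most $C\ee_j^2$. This gives the domination and the convergence of $\ell_j$. Finally $\nu(k_j)=0$, so $\nu(\ell_j)=\E\zeta^2+\E(\nabla U_j)^2\to\sigma^2$.
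\end{proof}

\subsection{Proof of H1 and H2}

Property H1 is the quenched form of the theorem of Kipnis and Varadhan. The published results that we know, such as \cite{CP,CM}, assume more than P2. Since we need it as a tool, we derive it from the correctors.

As $\E_x(\zeta+\nabla U_j)=r_j(x)$, we have
\begin{equation}\label{decomp}
S_n=M^j_n+\sum_{t<n}r_j(X_t)+U_j(X_0)-U_j(X_n)+\tfrac12\big(f(X_n)-f(X_0)\big),
\end{equation}
where $M^j$ is a martingale with predictable bracket $\langle M^j\rangle_n=\sum_{t<n}(\Gamma_j-r_j^2)(X_t)$. For $\eta>0$, apply point 2 of Lemma \ref{obstacle} to $k_j$ with $R=\eta R_j^2$. We obtain functions $q_j\geq0$, depending on $\eta$, such that $\nu(q_j)\leq C\ee_j^2$ and
\begin{equation}\label{kj}
\PP_x\Big(\max_{n\leq T}\Big|\sum_{t<n}k_j(X_t)\Big|>4\eta R_j^2\Big)\leq\frac1{\eta^2R_j^2}\,\E_x\sum_{t<T}q_j(X_t).
\end{equation}
We also note that
\begin{equation}\label{mj}
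m_j(x)\leq3\E_x\zeta^2+2\Gamma_{j-1}(x).
\end{equation}

\begin{proposition}\label{H12}
Assume P1--P2. Then:
\begin{enumerate}
\item Property H1 holds, with $\sigma$ as in P2.
\item Property H2 holds.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Point 1.} We claim that for every integer $A\geq1$, almost surely as $j\to\infty$,
\begin{equation}\label{as}
\max_{n\leq AR_j^2}\Big|\sum_{t<n}\Gamma_j(X_t)-n\sigma^2\Big|=o(R_j^2),\qquad\sum_{t<AR_j^2}|r_j(X_t)|=o(R_j).
\end{equation}
In the first relation, the part $k_j$ is handled by \eqref{kj}, integrated in $x$, and the Borel--Cantelli lemma. The part $\ell_j$ is handled by the ergodic theorem for $\ell$ and for $\sup_{i\geq I}|\ell_i-\ell|$, whose integral tends to $0$ as $I\to\infty$. For the second relation write
\[
R_j|r_j|\leq\eta m_j+\eta^{-1}R_j^{-2}m_ju_j^2+R_j|\mu_j|.
\]
The last two terms have summable integrals, so their averages over $t<AR_j^2$ tend to $0$ almost surely. By \eqref{mj} and the first relation, the averages of $m_j$ have upper limit at most $5\sigma^2$. Letting $\eta\to0$ proves \eqref{as}.

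For almost every $x$, \eqref{as} holds $\PP_x$-almost surely for all $A$. Fix such an $x$. Let $j=j(n)$ be the least integer with $n\leq A_nR_j^2$, where $A_n\to\infty$ slowly enough. Then $R_j=o(\sqrt n)$ and, in $\PP_x$-probability,
\[
\frac1{\sqrt n}\sum_{t<n}|r_j(X_t)|\to0,\qquad\frac1n\max_{k\leq n}\big|\langle M^j\rangle_k-k\sigma^2\big|\to0.
\]
Here we used $\sum_tr_j^2(X_t)\leq(\sum_t|r_j(X_t)|)^2$. The increments of $M^j$ differ by at most $4R_j$ from $d_t=\frac12(f(X_t)-\bP f(X_{t-1}))$. So for fixed $\eta>0$ and large $n$, an increment exceeding $\eta\sqrt n$ in absolute value is bounded by $2|d_t|$. As $d_1\in L^2(\PP)$, the ergodic theorem gives the conditional Lindeberg condition, for almost every $x$. Convergence of the brackets and the conditional Lindeberg condition, both in probability, imply the invariance principle for a martingale array \cite{He}. The other terms of \eqref{decomp} are uniformly $o(\sqrt n)$ in probability, because $f(X_n)=o(\sqrt n)$ almost surely.

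\textit{Point 2.} Take $\eta=1$ in \eqref{kj} and put
\[
g_0=1+f^2+\bP(f^2)+\sup_j|\ell_j|+\sum_j\big(R_j|\mu_j|+q_j\big)\in L^1(\nu),\qquad\Upsilon=\E_x\sum_{t<T}g_0(X_t).
\]
Let $j\geq2$ and $R=R_j$. Outside an event of probability at most $C\Upsilon/R^2$, we have
\[
\sum_{t<T}g_0(X_t)\leq R^2,\qquad\max_{1\leq n\leq T}|f(X_n)|\leq R,\qquad\sum_{t<T}k_i(X_t)\leq4R^2\quad(i=j-1,j).
\]
On this good event $\sum_{t<T}\Gamma_i(X_t)\leq5R^2$ for $i=j-1,j$. Since $R|r_j|\leq m_j+R|\mu_j|$, \eqref{mj} gives $\sum_{t<T}|r_j(X_t)|\leq CR$. So $S_T^*\leq\max_{n\leq T}|M^j_n|+CR$ by \eqref{decomp}. Stopping $M^j$ before its bracket exceeds $5R^2$, we get
\[
\PP_x\Big(\max_{n\leq T}|M_n^j|>7R,\ \langle M^j\rangle_T\leq5R^2\Big)\leq\frac5{49}<\frac18.
\]
Put $\varphi(z)=\PP_x(S_T^*>z)$, and note that $\varphi\leq\Upsilon$ because $g_0\geq1$. We have shown that
\begin{equation}\label{eighth}
\varphi(z)\leq\tfrac18+C\Upsilon/z^2,\qquad z>0,
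\end{equation}
with $C$ independent of $x$ and $T$.

The constant $1/8$ is removed by the extrapolation argument of Burkholder and Gundy \cite{BG}. Let $T_1=\inf\{t:|S_t|>z\}$. If $S_T^*>2z$, then $T_1\leq T$, and either $|f(X_{T_1})|>z/2$, or the walk moves by more than $z/2$ between times $T_1$ and $T$. Applying \eqref{eighth} to the chain restarted at $T_1$, we get $\varphi(2z)\leq\frac18\varphi(z)+C\Upsilon/z^2$, that is,
\[
(2z)^2\varphi(2z)\leq\tfrac12z^2\varphi(z)+C\Upsilon.
\]
As $z^2\varphi(z)\leq\Upsilon$ for $z\leq1$, induction gives H2 with $g=Cg_0$.
\end{proof}

\subsection{Proof of H3}

This is the main step. By duality it amounts to showing that every bounded harmonic function of the reversed walk has a limit, in the mean, as $y\to\infty$.

Fix a measurable $\phi:\X\times(-\infty,0]\to[0,1]$ and let
\[
h(x,y)=\E\big(\phi(X_{-\check\tau_y},y+S_{-\check\tau_y})\mid X_0=x\big),\qquad H(x,y)=h\big(x,y+\tfrac12f(x)\big).
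\]
By P1, $h(x,y)=\E_xh(X_1,y-f(x))$ for $y>0$. Hence
\[
H(x,y)=\E_xH(X_1,y-\zeta)\quad\text{on }D=\{(x,y):y>-\tfrac12f(x)\}.
\]
In what follows $F$ stands for either $H$ or $H^2$. Put
\[
\gamma(x,y)=\E_x\big(H(X_1,y-\zeta)-H(x,y)\big)^2,\qquad\gamma_F(x,y)=\E_xF(X_1,y-\zeta)-F(x,y).
\]
These functions are bounded by $1$. On $D$ we have $\gamma_H=0$ and $\gamma_{H^2}=\gamma$. The complement of $D$ is small:
\begin{equation}\label{Dc}
\int_{D^c\cap\{y>0\}}y\dd\lambda\leq\nu(f^2).
\end{equation}
If $W$ is bounded and has bounded support in $y$, then by P1
\begin{equation}\label{test}
\lambda(W\gamma_F)=\E\int F(X_0,y)\big(W(X_1,y+\zeta)-W(X_0,y)\big)\dd y.
\end{equation}

A \emph{profile} is a smooth function supported in $[8,64]$. For a profile $\chi$ and $j\geq1$, put
\[
F_j^\chi(x)=\frac1{R_j}\int F(x,y)\chi(y/R_j)\dd y,\qquad
\beta_j^2=\ee_j^2+R_j\int_{\{7R_j\leq y\leq65R_j\}}(\gamma+\one_{D^c})\dd\lambda.
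\]
Only finitely many profiles will be used. The constants may depend on them, but not on $j$. A function $g$ on $\X$, depending on $j$, is called \emph{slow} if $\norm g_\infty\leq C$ and $\norm{\nabla g}_2\leq C\beta_j/R_j$. A product of two slow functions is slow.

\begin{lemma}\label{slow}
Let $g,g'$ be slow and $w\in\{u_j,U_j\}$. Then:
\begin{enumerate}
\item $\E\big(\zeta\,(wg')(X_1)\,g(X_0)\big)=\nu(bwgg')+O(\ee_j\beta_j)$.
\item $\nu(bU_jg)=\frac12\E\big((\nabla U_j)^2g(X_0)\big)+O(\ee_j\beta_j)$.
\item $\nu(bu_jg)=O(\ee_j\beta_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use point 3 of Proposition \ref{corr} throughout, together with $\ee_j\leq\beta_j$.

\textit{Point 1.} By P1, $\nu(bwgg')=\E(\zeta\,(wgg')(X_1))$. So the error is at most
\[
C\norm{\zeta_jw(X_1)}_2\norm{\nabla g}_2+CR_j\E|\zeta-\zeta_j|\leq C\ee_j\beta_j.
\]

\textit{Point 2.} By \eqref{res},
\[
\nu(bU_jg)=\nu(r_jU_jg)+\tfrac12\E\big((\nabla U_j)^2\bar g\big)+\tfrac12\E(\bar U_j\nabla U_j\nabla g).
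\]
The first and last terms are $O(\ee_j\beta_j)$. In the second, $\bar g$ may be replaced by $g(X_0)$ by P1.

\textit{Point 3.} We have $\nu(bu_jg)=\nu(r_ju_jg)+\cE(U_j,u_jg)$ and
\[
\cE(U_j,u_jg)=\cE(u_j,U_jg)+\tfrac12\E\big((\bar u_j\nabla U_j-\bar U_j\nabla u_j)\nabla g\big).
\]
Both $\nu(r_ju_jg)$ and $\cE(u_j,U_jg)=\nu((r_{j-1}-r_j)U_jg)$ are $O(\ee_j^2)$. Both $\bar u_j\nabla U_j$ and $\bar U_j\nabla u_j$ have $L^2$ norm $O(R_j\ee_j)$.
\end{proof}

The next lemma shows that $\gamma$ controls the variation of $F$ in $x$ and in $y$ separately. The control in $y$ holds for the weight $m_{j+1}$, and this is the reason for the choice of the weights in \eqref{res}.

\begin{lemma}[Regularity]\label{reg}
Let $\chi$ be a profile. Then:
\begin{enumerate}
\item The function $F_j^\chi$ is slow, and $\norm{\zeta_jF_j^{\chi'}(X_0)}_2\leq C\beta_j$.
\item We have $\norm{F_j^{\chi'}}_{(j+1)}\leq C\beta_j$.
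\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_j$ and $g=F_j^{\chi'}$.

\textit{Point 1.} Consider
\[
Z=\int\big(F(X_1,y-\zeta)-F(X_0,y)\big)\,\chi\Big(\frac{y-\zeta/2}R\Big)\dd y.
\]
The increments of $F$ are at most twice those of $H$. So the Cauchy--Schwarz inequality gives $\E(Z^2;|\zeta|\leq R)\leq C\beta_j^2$. On the other hand, a change of variable and Taylor's formula give $Z=R\nabla F_j^\chi+\zeta\bar g+O(\zeta^2/R)$. Using \eqref{trunc} for the remainder and for the event $\{|\zeta|>R\}$, we obtain
\[
\norm{R\nabla F_j^\chi+\zeta_j\bar g}_2\leq C\beta_j.
\]
The first term is antisymmetric in $(X_0,X_1)$ and the second is symmetric. They are orthogonal by P1, so each has norm at most $C\beta_j$. Since $\chi'$ is a profile, $g$ is slow as well, and $\norm{\zeta_jg(X_0)}_2\leq\norm{\zeta_j\bar g}_2+R\norm{\nabla g}_2\leq C\beta_j$.

\textit{Point 2.} By point 1 and \eqref{trunc}, it suffices to bound $N=\norm{g(X_0)\nabla U_j}_2$. Apply \eqref{test} to $W(x,y)=a(x)\chi(y/R)$, where $a=U_jg$. As $|W|\leq CR$ and $|\gamma_F|\leq\gamma+\one_{D^c}$, the left-hand side is $O(\beta_j^2)$. The right-hand side equals
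\[
-R\,\cE(F_j^\chi,a)+\E\big(\zeta a(X_1)g(X_0)\big)+O\Big(\E\big(|a(X_1)|\min(\zeta^2/R,|\zeta|)\big)\Big).
\]
The first term is $O(\beta_j(N+\beta_j))$, because $\norm{\nabla a}_2\leq N+C\beta_j$. The second is $\frac12N^2+O(\ee_j\beta_j)$, by points 1 and 2 of Lemma \ref{slow}. The third is at most
\[
CR^{-1}\norm{\zeta_jU_j(X_1)}_2\norm{\zeta_jg(X_1)}_2+CR\,\E|\zeta-\zeta_j|\leq C\ee_j\beta_j.
\]
Hence $N^2\leq C\beta_j(N+\beta_j)$, and so $N\leq C\beta_j$.
\end{proof}

Fix a smooth non-decreasing function $\theta$, equal to $0$ on $(-\infty,8]$ and to $1$ on $[16,\infty)$. From now on $\chi(t)=\theta(t)-\theta(t/2)$. Define
\begin{gather*}
W_j(x,y)=\big(y+U_j(x)\big)\chi(y/R_j),\qquad\Delta_j(y)=\theta\Big(\frac{y+\zeta}{R_j}\Big)-\theta\Big(\frac y{R_j}\Big),\\
\rho_j=R_j\,\nu(r_jF_j^\chi),\qquad e_j=\E\int F(X_0,y)\big(y+\zeta+U_j(X_1)\big)\Delta_j(y)\dd y.
\end{gather*}
The last integral converges absolutely, since $\int|\Delta_j|\dd y=|\zeta|$ and $|y|\leq16R_j+|\zeta|$ on the support of $\Delta_j$.

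\begin{lemma}[Passage from one scale to the next]\label{step}
We have
\begin{align}
\lambda(W_j\gamma_F)&=(e_j-\rho_j)-(e_{j+1}-\rho_{j+1})+O(\ee_j\beta_j+\ee_{j+1}\beta_{j+1}),\label{tele}\\
e_j-\rho_j&=\tfrac12\E\big((\zeta^2+\Xi^2)F_j^{\theta'}(X_0)\big)+O(\beta_j)+o(1).\label{ident}
\end{align}
\end{lemma}

\begin{proof}
For $w\in\{u_j,U_j\}$ put $J_j(w)=\E\big(w(X_1)\int F(X_0,y)\Delta_j(y)\dd y\big)$. By Taylor's formula,
\[
\int F(X_0,y)\Delta_j(y)\dd y=\zeta F_j^{\theta'}(X_0)+\frac{\zeta_j^2}{2R_j}F_j^{\theta''}(X_0)+O\big(\min(|\zeta|,|\zeta|^3/R_j^2)\big).
\]
The last term contributes $O(\ee_j^2)$ to $J_j(w)$. The middle one contributes at most
\[
R_j^{-1}\norm{\zeta_jw(X_1)}_2\norm{\zeta_jF_j^{\theta''}(X_0)}_2\leq C\ee_j\beta_j,
\]
by Lemma \ref{reg} for the profile $\theta'$. Lemma \ref{slow} now gives
\begin{equation}\label{J}
J_j(u_j)=O(\ee_j\beta_j),\qquad J_j(U_j)=\tfrac12\E\big((\nabla U_j)^2F_j^{\theta'}(X_0)\big)+O(\ee_j\beta_j).
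\end{equation}

We prove \eqref{tele}. The difference $W_j(X_1,y+\zeta)-W_j(X_0,y)$ is equal to
\[
(\zeta+\nabla U_j)\chi(y/R_j)+\big(y+\zeta+U_j(X_1)\big)\big(\Delta_j(y)-\Delta_{j+1}(y)\big).
\]
Hence \eqref{test} reads
\begin{equation}\label{exact}
\lambda(W_j\gamma_F)=\rho_j+e_j-e_{j+1}+J_{j+1}(u_{j+1}).
\end{equation}
Let $\tilde\chi(t)=\frac12\chi(t/2)$, so that $F_{j+1}^\chi=F_j^{\tilde\chi}$. Since $r_j-r_{j+1}=u_{j+1}-\bP u_{j+1}$,
\[
2\rho_j-\rho_{j+1}=R_{j+1}\,\cE(u_{j+1},F_j^\chi)+R_{j+1}\,\nu\big(r_{j+1}F_j^{\chi-\tilde\chi}\big).
\]
The first term is $O(\ee_j\beta_j)$ because $F_j^\chi$ is slow. The function $\chi-\tilde\chi$ has integral zero, so it is the derivative of a profile. By point 2 of Proposition \ref{corr} and point 2 of Lemma \ref{reg}, the second term is $O(\ee_j\beta_j)$ too. Thus $\rho_j=\rho_{j+1}-\rho_j+O(\ee_j\beta_j)$. Together with \eqref{J} and \eqref{exact}, this is \eqref{tele}.

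We prove \eqref{ident}. First $\rho_j=O(\beta_j)$, since $\norm{r_j}_{-1}\leq C$ and $F_j^\chi$ is slow. With the profile $\psi(t)=t\theta'(t)$, Taylor's formula gives
\begin{align*}
\int F(X_0,y)(y+\zeta)\Delta_j(y)\dd y&=R_j\zeta F_j^\psi(X_0)+\tfrac12\zeta^2F_j^{\psi'}(X_0)+\tfrac12\zeta^2F_j^{\theta'}(X_0)\\
&\quad+O\big(\zeta^2\min(1,|\zeta|/R_j)\big).
\end{align*}
The first term has expectation $R_j\nu(bF_j^\psi)=O(\beta_j)$. The second has expectation $O(\beta_j)+o(1)$, by point 1 of Lemma \ref{reg} and because $\E(\zeta^2-\zeta_j^2)\to0$. The remainder has expectation $o(1)$. We add $J_j(U_j)$, and conclude by \eqref{J} and point 4 of Proposition \ref{corr}.
\end{proof}

\begin{proposition}[Fixed vector]\label{H3}
Assume P1--P2. Then:
\begin{enumerate}
\item For every $\phi$ as above, $\sum_j\beta_j^2<\infty$.
\item For every $\phi$ as above, $\nu(H_j^{\theta'})$ converges as $j\to\infty$.
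\item Property H3 holds.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Point 1.} Let $\Sigma_n=1+\sum_{j=1}^n\beta_j^2$. By \eqref{Dc} and the square summability of $(\ee_j)$,
\[
\Sigma_n\leq C+\int_{\{32\leq y\leq65R_n\}}y\,\gamma\dd\lambda.
\]
On the support of $W_j$ we have $|U_j|\leq y/4$. Moreover $\sum_{j=1}^{n+3}\chi(y/R_j)$ is at most $1$, and equals $1$ for $32\leq y\leq65R_n$. Using \eqref{Dc} again, we get $\Sigma_n\leq C+\frac43\sum_{j=1}^{n+3}\lambda(W_j\gamma_{H^2})$. Sum \eqref{tele} with $F=H^2$, and bound the two extreme terms by \eqref{ident}. This gives
\[
\Sigma_n\leq C+C\beta_{n+4}+C\sum_{j\leq n+4}\ee_j\beta_j\leq C_1\Sigma_{n+4}^{1/2},
\]
with $C_1\geq1$ independent of $n$. By iteration, $\Sigma_n\leq C_1^2\,\Sigma_{n+4k}^{2^{-k}}$ for all $k$. As $\gamma\leq1$, we have the crude bound $\Sigma_n\leq C4^n$. Letting $k\to\infty$ yields $\Sigma_n\leq C_1^2$.

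\textit{Point 2.} Take $F=H$. By \eqref{Dc}, $\sum_j|\lambda(W_j\gamma_H)|<\infty$, and by point 1, $\sum_j\ee_j\beta_j<\infty$. So $e_j-\rho_j$ converges, by \eqref{tele}. The functions $g_j=H_j^{\theta'}$ take values in $[0,1]$, and $\nu(g_j(a-\bP a))=\cE(g_j,a)\to0$ for bounded $a$. By ergodicity, $\nu(g_jk)-\nu(g_j)\nu(k)\to0$ for every $k\in L^1(\nu)$. Since $\beta_j\to0$, \eqref{ident} becomes $e_j-\rho_j=\frac12\sigma^2\nu(g_j)+o(1)$. We conclude because $\sigma>0$.

\textit{Point 3.} Let $\Phi_j(x,y)=R_j^{-1}\theta'\big((y-\frac12f(x))/R_j\big)$ and $v_j=(G\Phi_j)_-$. Then $v_j\geq0$ and $\norm{v_j}_\B=1$. By \eqref{dual},
\[
\lambda(\phi v_j)=\lambda(h\Phi_j)=\nu(H_j^{\theta'}).
\]
So $\lambda(\phi v_j)$ converges for every bounded $\phi$. An $L^1$ space is weakly sequentially complete, hence $v_j$ converges weakly to some $v\in\B$, with $v\geq0$ and $\norm v_\B=1$. By \eqref{inter},
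\[
\norm{K_zv_j-v_j}_\B\leq\lambda(|L_z\Phi_j-\Phi_j|)\leq Cz/R_j.
\]
Therefore $K_zv=v$.
\end{proof}

\subsection{Statement of the results}

Propositions \ref{H12} and \ref{H3} show that P1--P2 imply H1--H3. We now draw the consequences for the conditioned walk.

\begin{theorem}\label{thm}
Let $\nu$ be ergodic and $f\in L^2(\nu)$. Assume P1--P2, or more generally H1--H3. Then there is an admissible function $V$ with $\norm V_\B=\sigma^2/2$, unique up to a null set. For $\nu$-almost every $x$ the following hold.
\begin{enumerate}
\item At every continuity point $y$ of $V(x,\cdot)$,
\[
\lim_{n\to\infty}\sqrt n\,\PP_x(\tau_y>n)=\frac{2V(x,y)}{\sqrt{2\pi}\,\sigma}.
\]
\item If in addition $V(x,y)>0$, the law of $S^{(n)}$ under $\PP_x(\,\cdot\mid\tau_y>n)$ converges weakly in $C[0,1]$ to the law of $\sigma B^+$. In particular, for $t\geq0$,
\[
\lim_{n\to\infty}\PP_x\big(y+S_n\leq t\sqrt n\mid\tau_y>n\big)=1-e^{-t^2/(2\sigma^2)}.
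\]
\item The threshold $y_*(x)=\inf\{y:V(x,y)>0\}$ belongs to $[-\infty,\infty)$, and $\E_x\tau_y<\infty$ for every $y<y_*(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence and uniqueness are given by Proposition \ref{ergodic}. Put $c=2/(\sqrt{2\pi}\sigma)$. We shall use two consequences of point 2 of that proposition, which hold almost everywhere for each $A>0$. First, if $0\leq a_n\leq1$ and $a_n\to0$ $\nu$-almost everywhere, then
\begin{equation}\label{null}
n^{-1/2}G[a_n]_{A\sqrt n}\longrightarrow0.
\end{equation}
To see this, bound $a_n$ by $\sup_{k\geq N}a_k$ and let $N\to\infty$. Second, if $\psi$ is continuous on $[0,A]$ and $\psi_n(x,y)=\psi(y/\sqrt n)\one_{(0,A\sqrt n]}(y)$, then approximation by step functions gives
\begin{equation}\label{prof}
n^{-1/2}G\psi_n\longrightarrow\frac{2V}{\sigma^2}\int_0^A\psi(u)\dd u.
\end{equation}
Below, $\delta\in(0,1)$ and $n'=\lfloor\delta n\rfloor$. All parameters run through countable sets.

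\textit{Point 1.} Let $F_n=p_n-p_{n+n'}\geq0$. By \eqref{osc}, $GF_n=\sum_{t<n'}p_{n+t}$. By H1, for almost every $x$,
\[
\sup_{y>0}\big|F_n(x,y)-\psi(y/\sqrt n)\big|\to0,\qquad\psi(u)=\PP\big(\sigma|B_1|<u\leq\sigma\sqrt{1+\delta}\,|B_1|\big).
\]
So \eqref{null} and \eqref{prof} give the contribution of $\{0<y\leq A\sqrt n\}$ to $n^{-1/2}GF_n$. The contribution of $\{y\leq0\}$ is at most $n^{-1/2}$.

For the remaining part, take $g$ as in H2 and $g^*=\sup_Nn_N^{-1}\sum_{t<n_N}\bP^tg$, where $n_N=2N$. Hopf's maximal inequality $\nu(g^*>z)\leq\nu(g)/z$ shows that $g_1=(2g^*)^{3/4}$ is integrable. By H2, for $y>0$,
\[
F_n(x,y)\leq\PP_x(S_{2n}^*\geq y)\leq\min\big(1,2ng^*(x)/y^2\big)\leq g_1(x)(\sqrt n/y)^{3/2}.
\]
Cutting $\{y>A\sqrt n\}$ into dyadic slices, we see that for $A\geq1$ its contribution is at most $CA^{-1/2}\sup_{R\geq1}R^{-1}G[g_1]_R$. This supremum is finite almost everywhere. Letting $A\to\infty$, we obtain almost everywhere
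\[
\frac1{\sqrt n}\sum_{t<n'}p_{n+t}\longrightarrow\frac{2V}{\sigma^2}\int_0^\infty\psi(u)\dd u=2cV\big(\sqrt{1+\delta}-1\big).\]
The sum lies between $n'p_{n+n'}$ and $n'p_n$. Letting $\delta\to0$ gives $\sqrt n\,p_n\to cV$ almost everywhere. Since $p_n$ is monotone in $y$, for almost every $x$ the convergence extends to all continuity points of $V(x,\cdot)$.

\textit{Point 2.} For $\Psi:C[0,1]\to[0,1]$, put $p_n^\Psi(x,y)=\E_x(\Psi(S^{(n)});\tau_y>n)$. It is enough to prove that, when $\Psi$ is $1$-Lipschitz,
\begin{equation}\label{goal}
\liminf_n\sqrt n\,p_n^\Psi\geq cV\,\E\Psi(\sigma B^+)\quad\text{almost everywhere.}
\end{equation}
Indeed, the same bound for $1-\Psi$ and point 1 then give convergence. It extends to continuity points by monotonicity in $y$, and countably many such $\Psi$ determine weak convergence.

We first control the beginning of the path. Let $\eta>0$ and $\pi_n=\PP_x(S_{n'}^*>\eta\sqrt n,\ \tau_y>n)$. Apply H2 to $T=\min(n',\tau_y,\inf\{t:|S_t|>\eta\sqrt n\})$. For every $A>0$,
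\[
\eta^2n\,\pi_n\leq g(x)+A\sum_{t=1}^{n'}p_t(x,y)+G\big[g\one_{\{g>A\}}\big]_{|y|+\eta\sqrt n}(x,y).
\]
By point 1 and Proposition \ref{ergodic},
\[
\limsup_n\sqrt n\,\pi_n\leq CV(x,y)\big(A\sqrt\delta\,\eta^{-2}+\nu(g\one_{\{g>A\}})\eta^{-1}\big).
\]
Hence, for each $\eta$ and almost everywhere,
\begin{equation}\label{tight}
\lim_{\delta\to0}\limsup_n\sqrt n\,\pi_n=0.
\end{equation}

Let $\omega_\delta$ be the modulus of continuity on $C[0,1]$, and put
\[
\Psi'=\max(\Psi-\omega_\delta-\eta,0),\qquad\kappa=\inf_{0<u\leq2\eta}\E\big(\Psi'(\sigma B)\mid u+\sigma\min B>0\big).
\]
As $u\downarrow0$, the law of $B$ given $\min B>-u$ converges weakly to that of $B^+$ \cite{DIM}. Since $\omega_\delta$ decreases to $0$ with $\delta$, it follows that $\liminf\kappa\geq\E\Psi(\sigma B^+)$ as $(\delta,\eta)\to0$. By H1 and monotonicity in $y$, for almost every $x$,
\[
a_n(x):=\sup_{0<y\leq2\eta\sqrt n}\max\big(\kappa p_n(x,y)-p_n^{\Psi'}(x,y),0\big)\longrightarrow0.
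\]
Let $1\leq t\leq n'$, and let $\tilde S$ be the interpolation of $k/n\mapsto(S_{t+k}-S_t)/\sqrt n$. We have $\norm{S^{(n)}-\tilde S}_\infty\leq S_t^*/\sqrt n+\omega_\delta(\tilde S)$. So $\Psi(S^{(n)})\geq\Psi'(\tilde S)$ on $\{S_t^*\leq\eta\sqrt n\}$. When $y\leq\eta\sqrt n$, the Markov property at time $t$ gives
\begin{align*}
p_n^\Psi(x,y)&\geq\E_x\big(p_n^{\Psi'}(X_t,y+S_t);\ \tau_y>t,\ S_t^*\leq\eta\sqrt n\big)\\
&\geq\kappa\big(p_{n+n'}(x,y)-\pi_n\big)-Q^t[a_n]_{2\eta\sqrt n}(x,y).
\end{align*}
Average over $t$ and use \eqref{null}. We get
\[
\liminf_n\sqrt n\,p_n^\Psi\geq\kappa\Big(\frac{cV}{\sqrt{1+\delta}}-\limsup_n\sqrt n\,\pi_n\Big).
\]
Let $\delta\to0$, using \eqref{tight}, and then $\eta\to0$. This proves \eqref{goal}.

\textit{Point 3.} Since $QV=V$, the set of $x$ for which $V(x,\cdot)$ vanishes identically is absorbing up to a null set. It does not have full measure, so it is null by ergodicity. The second assertion follows from point 3 of Proposition \ref{ergodic} and the monotonicity of $\tau_y$ in $y$.
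\end{proof}

Point 3 plays the role of the exponential bound outside the support of $V$ in \cite{GLL24}. If $f$ is integer-valued, $p_n$ and $V$ are constant on each interval $(k-1,k]$, so points 1 and 2 apply to every $y$. We finally show that finite variance and the invariance principle do not suffice without reversibility.

\begin{proposition}\label{counter}
There are an irreducible positive recurrent chain on a countable set and a function $f$ with values $\pm1$ such that P2 holds, the convergence in H1 holds from every state, and $\sqrt n\,\PP_x(\tau_y>n)\to0$ for all $x$ and $y$.
\end{proposition}

\begin{proof}
Let $N$ be a non-negative integer-valued random variable with $\PP(N>s)\sim1/(s^2\log s)$. The walk is a concatenation of independent blocks. Each block consists of a fair step $\pm1$, followed by $N$ steps $-1$ and then $N$ steps $+1$. The chain records the current block and the position in it. It is positive recurrent, and we put $\sigma^2=1/(1+2\E N)$.

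We have $S_n=M_n+d(X_0)-d(X_n)$, where $M_n$ is the sum of the fair steps and $d$ is the current depth in the block. The martingale $M$ satisfies $\E M_n^2=n\sigma^2$, and the invariance principle from every state. Under $\nu$, the length of the current block has tail $O(1/(s\log s))$. Hence
\[
\E\big(d(X_n)-d(X_0)\big)^2\leq2\nu\big(\min(d,n)^2\big)=o(n).
\]
The maximum of $n$ independent copies of $N$ has mean $o(\sqrt n)$, and so does the length of the initial block truncated at $n$. This gives P2, the invariance principle for $S$ from every state, and $\E S_n^*=O(\sqrt n)$. By \eqref{dual},
\[
n\norm{p_n}_\B\leq\sum_{t=1}^n\norm{p_t}_\B=\E\max_{0\leq t\leq n}(-S_{-t})\leq2\E S_n^*=O(\sqrt n).
\]

Suppose that $\sqrt n\,p_n$ does not tend to $0$ at some point. As $p_n(x,y)$ depends only on $x$ and $\lceil y\rceil$, a subsequence converges pointwise to a function $U$ with values in $[0,\infty]$ and $\lambda(U)>0$. Fatou's lemma gives $\norm U_\B<\infty$ and $QU\leq U$. Then $U_-\neq0$, since otherwise $\lambda(U)=\norm{GU}_\B=0$. Fatou's lemma in \eqref{last} with $F=1$ gives $U_-\geq K_zU_-$, with equality because the integrals agree. So H3 holds, and there is an admissible function $V$.

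At the end of a block, $V$ is equal to a function $W(y)$ which does not depend on the block and is not identically zero. Harmonicity gives $2W(y)\leq W_+(y-1)+W_+(y+1)$, where $W_+=W\one_{\{y>0\}}$. So $W_+$ is convex along each set $y+\mathbb Z$, and $W(y)\geq c_0y$ for some $c_0>0$ and all large $y$. The states from which exactly $k\geq1$ upward steps complete the block have mass $\sigma^2\PP(N\geq k)$. At these states $V=W(y+k)$ for $-1<y\leq0$. Since $\sum_kk\,\PP(N\geq k)=\infty$, we get $\norm V_\B=\infty$, a contradiction.
\end{proof}

\end{document}
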